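\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Linear regression from compressed Gaussian features:\\ The exact limit and the role of downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A row sketch is one of many ways to shorten a feature matrix before the labels are used. This paper determines the best that any of them can do. An arbitrary encoder maps the $n\times p$ feature matrix to a message of $B$ nats, and an arbitrary estimator receives the message and the labels. We assume Gaussian features with a known, well-conditioned covariance, together with Gaussian coefficients and noise. For $p\ll n\ll p^2$ we find the smallest out-of-sample prediction risk up to $o(1)$, uniformly in $B$. With isotropic features, signal strength $\alpha^2$ and noise variance $\sigma^2$, a risk $R\in(0,\alpha^2)$ costs
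\[
\frac{p^2}{2}\Big\{\log\frac{\alpha^2}{R}+\sigma^2\Big(\frac1R-\frac1{\alpha^2}\Big)\Big\}
\]
nats to leading order. The limit is attained in $O(np^2)$ operations by a greedy downsampling rule that stores row indices and no feature values. In contrast, when $B\asymp p^2$, first applying a data-independent sketch with $m\asymp p$ rows raises the optimal risk by order $\min\{1,p/m\}$. We also give extensions to deterministic coefficients and fixed designs.
\end{abstract}

\tableofcontents

\section{Introduction}

Feature matrices are often stored or transmitted before anyone knows which response will be regressed on them. They are also far larger than the response, having $np$ entries against $n$. Many devices are used to shorten them, including subsampling, random projection, low-rank approximation, quantization and learned codes.

We study this practice in the linear model
\begin{equation}\label{eq:model}
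Y=X\beta+\varepsilon,\qquad X=(x_1,\dots,x_n)^\top\in\R^{n\times p}.
\end{equation}
The best understood device is downsampling, which replaces $(X,Y)$ by $(SX,SY)$ for a sketching matrix $S\in\R^{m\times n}$. \citet{chen2023} computed the limiting risk of ridgeless regression on such data when $m\asymp n\asymp p$. They showed that downsampling can lower this risk, and that orthogonal matrices are the best of the data-independent sketches in their class.

That comparison fixes both the estimator and the form of the summary. It does not say how downsampling compares with other uses of the same storage, and so leaves a more basic question open:
\begin{quote}
\textit{Among all summaries of the features of a given length, and all estimators, what is the smallest prediction risk? Can downsampling attain it?}
\end{quote}
Once nonlinear summaries are allowed, length has to be counted in bits or nats, since a single real number can encode the whole matrix. The summary must also be formed without the labels, as $SX$ is. Otherwise one would just store the fitted coefficients.

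We answer the question for Gaussian features with known, well-conditioned covariance, Gaussian coefficients and Gaussian noise. Our contributions are as follows.
\begin{enumerate}
\item First, we give an asymptotically exact formula for the optimal risk when $p\ll n\ll p^2$, at every budget and every fixed signal-to-noise ratio. The lower bound is nonasymptotic and places no structural or computational restriction on the encoder or the estimator.
\item Second, we show that data-dependent downsampling attains the formula in polynomial time. For each coefficient, a greedy rule selects a subsample, and the estimate is a weighted sum of the selected labels. The weights are deterministic, so only the indices are stored.
\item Third, we show that data-independent downsampling to $m\asymp p$ rows is strictly suboptimal at every budget of order $p^2$, however the sketch is then encoded and used. The loss has exact order $\min\{1,p/m\}$.
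\item Fourth, at budgets of order $p^2$ and in the same range of $n$, we show that the formula is also a minimax value. This holds over a ball of coefficients when the features are isotropic, and over a class of fixed designs.
\end{enumerate}

\subsection{Related work}

\paragraph{Sketching for least squares}
\citet{dobriban2019} derived sharp asymptotics for several row sketches in the underparameterized regime. \citet{sridhar2020} bounded the error of all estimators that use a Gaussian sketch. \citet{epperly2026} proved that a random orthonormal matrix is the minimax data-independent embedding for sketch-and-solve. These results concern summaries of the form $(SX,SY)$. For general algorithms in turnstile streams, \citet{clarkson2009} determined the order of the space needed on worst-case inputs.

\paragraph{Estimation from compressed data}
Our setting is an instance of the problem of \citet{zhang1988}. The closest results that we know are those of \citet{hadar2019}, who estimate Gaussian correlations by transmitting the indices of extreme observations, and \citet{hlps2019}, who prove that the resulting minimax constant is optimal in the scalar case. There the dimension is fixed and the budget grows, so the error vanishes. We work where the dimension grows, the budget is of order $p^2$, and the error stays of constant order. \citet{saha2022} and \citet{ngampruetikorn2022} compress the output of regression, so their encoders see the labels. \citet{ordentlich2024} study optimal quantization for matrix multiplication.

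\paragraph{Sources of the methods}
Our lower bound adapts the idea of revealing a few random observations until a potential stops decreasing \citep{montanari2008,raghavendra2012}. We combine it with the principle that a nearly constant Stein kernel forces nearly Gaussian behavior \citep{ledoux2015}. The greedy rule draws on successive encoding for sparse regression codes \citep{venkataramanan2014} and on the extreme-index scheme of \citet{hadar2019}. Its search direction is a discretized F\"ollmer drift \citep{lehec2013}. We prove the versions that we need.

\paragraph{Paper overview}
Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:iso} and~\ref{sec:cor} treat isotropic and correlated features. Section~\ref{sec:greedy} describes the greedy procedure, Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:con} lists what remains open. The proofs are in the appendix.

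\section{Preliminaries}\label{sec:pre}

\subsection{Compression scheme}

Logarithms are natural, so $B$ nats are $B/\log 2$ bits.

\begin{definition}[Compression scheme]
A scheme with budget $B>0$ consists of a random seed $\omega$ independent of $(X,\beta,\varepsilon)$, a message $T=T(X,\omega)\in\{1,\dots,\lfloor e^B\rfloor\}$, and an estimator $\hat\beta=\hat\beta(T,Y,\omega)$. Both maps are arbitrary measurable functions.
\end{definition}

\subsection{Out-of-sample prediction risk}

Let $\Sigma$ be the covariance of the features, and let $x_{\rm new}$ be an independent test point. The risk of a scheme is
\[
\E\big(x_{\rm new}^\top\hat\beta-x_{\rm new}^\top\beta\big)^2=\E\,(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta),
\]
with the expectation taken over all sources of randomness. We write $R_n^*(B)$ for its infimum over all schemes with budget $B$.

\subsection{Assumptions}

The following two assumptions are in force unless stated otherwise.

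\begin{assumption}[Gaussian model]\label{as:model}
The rows $x_i\sim\cN(0,\Sigma)$, the coefficient vector $\beta\sim\cN(0,\alpha^2I_p/p)$ and the noise $\varepsilon\sim\cN(0,\sigma^2I_n)$ are independent. The constants $\alpha,\sigma>0$ are fixed. A scheme may depend on $(\Sigma,\alpha,\sigma)$.
\end{assumption}

\begin{assumption}[Correlated features]\label{as:cov}
The eigenvalues $s_1\ge\dots\ge s_p$ of $\Sigma$ lie in a fixed interval $[C_0,C_1]\subset(0,\infty)$.
\end{assumption}

Limits are taken as $p\to\infty$. The letter $C$ denotes constants that depend only on $(\alpha,\sigma,C_0,C_1)$.

It is convenient to whiten the features. Write $\Sigma=O\diag(s_j)O^\top$ with $O$ orthogonal, and put
\[
Z=XO\diag(s_j^{-1/2}),\quad b=\diag(s_j^{1/2})O^\top\beta,\quad
\gamma_j=\frac{\alpha^2s_j}{p},\quad \Gamma=\diag(\gamma_j),\quad\tau=\tr\Gamma .
\]
Then $Y=Zb+\varepsilon$, the rows $z_i$ of $Z$ are standard Gaussian, $b\sim\cN(0,\Gamma)$, and the risk is $\E\|\hat b-b\|^2$. Note that $\gamma_1\le C/p$ and $\tau\le C$.

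We call a scheme \emph{linear} if $\hat b=AY$ for a $p\times n$ matrix $A=A(T,\omega)$. Its encoder remains arbitrary. The risk of a linear scheme is $\E\,d(Z,A)$, where
\begin{equation}\label{eq:d}
d(Z,A)=\|(AZ-I_p)\Gamma^{1/2}\|_F^2+\sigma^2\|A\|_F^2 .
\end{equation}

\section{A warm-up case: Isotropic features}\label{sec:iso}

When $\Sigma=I_p$, the trade-off between storage and risk has a closed form.

\begin{theorem}\label{thm:iso}
Suppose Assumption~\ref{as:model} holds with $\Sigma=I_p$. Let $n/p\to\infty$, $n/p^2\to0$ and $B/p^2\to\theta\in(0,\infty)$. Then $R_n^*(B)$ converges to the unique solution $R_\theta\in(0,\alpha^2)$ of
\begin{equation}\label{eq:iso}
\theta=\frac12\log\frac{\alpha^2}{R_\theta}+\frac{\sigma^2}{2}\Big(\frac1{R_\theta}-\frac1{\alpha^2}\Big).
\end{equation}
\end{theorem}

After multiplication by $p^2$, the first term is Shannon's cost of describing a $p\times p$ Gaussian matrix with relative squared error $R_\theta/\alpha^2$. The second term is the extra cost due to the label noise. It dominates at large budgets, where $R_\theta\sim\sigma^2/(2\theta)$.

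For example, let $\alpha=\sigma=1$. Optimally tuned ridge regression reaches risk $1/2$ from a row sketch with about $1.5p$ rows \citep{dobriban2018}, that is, from $1.5p^2$ real feature values. By \eqref{eq:iso}, about $1.22p^2$ \emph{bits} are necessary and sufficient for the same risk.

\section{Correlated features}\label{sec:cor}

For a general covariance, define
\begin{equation}\label{eq:c}
c(\lambda)=\frac12\Big\{\sigma^2\lambda+\sum_{l=1}^p\log(1+\lambda\gamma_l)\Big\},\qquad\lambda\ge0,
\end{equation}
and
\begin{equation}\label{eq:R}
\cR(B)=\min\Big\{\sum_{j=1}^p\frac{\gamma_j}{1+\lambda_j\gamma_j}\ :\ \lambda_1,\dots,\lambda_p\ge0,\ \ \sum_{j=1}^pc(\lambda_j)\le B\Big\}.
\end{equation}
The $j$-th summand is the Bayes risk for $b_j$ after one Gaussian observation of precision $\lambda_j$. Thus $c(\lambda)$ plays the role of a storage price for precision $\lambda$ on one coefficient. It involves the whole spectrum because every coefficient contributes to every label.

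\subsection{Lower bound}

The difficulty is that the law of $X$ given an arbitrary message has no evident structure, so the posterior of $\beta$ is out of reach. We get around this by giving the estimator a little more information. Let $b^{(1)},b^{(2)},\dots$ be independent $\cN(0,\Gamma)$ vectors, independent of everything else, and set
\[
\cF_r=\sigma\big(T,\omega,(b^{(i)},Zb^{(i)})_{i\le r}\big),\qquad
L_r=\min\{\E\,d(Z,A):A\text{ is }\cF_r\text{-measurable}\}.
\]
So $L_r$ is the best linear risk after $r$ random matrix--vector products have been revealed.

\begin{lemma}[Linearization]\label{lem:lin}
For every scheme and every $r\ge0$,
\[
\E\|\hat b-b\|^2\ \ge\ L_r-C\Big(1+\frac np\Big)\Big(L_r-L_{r+1}+\frac1p\Big).
\]
\end{lemma}

The sequence $L_r$ is nonincreasing and lies in $[0,\tau]$, so one of its early increments is small. At that index no estimator does much better than a linear one. The revealed products involve only $r$ of the $p$ directions, and on the other directions a Gaussian integral controls all linear schemes. This leads to the following bound.

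\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:model} and~\ref{as:cov}, for all $n,p\ge1$ and $B>0$,
\[
R_n^*(B)\ \ge\ \cR\Big(\frac{1+x}{1+2x}\,B\Big)-C\,\frac{\sqrt{n+p}}{p},
\qquad\text{where } x=\Big(\frac{\sigma^2}{\sigma^2+\tau}\Big)^2\frac{B}{np}.
\]
In particular, $R_n^*(B)\ge\cR(B)-C\sqrt{n+p}/p$.
\end{theorem}

\subsection{Limiting risk}

Our main result states that this bound is attained.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:cov}, if $n/p\to\infty$ and $n/p^2\to0$, then
\[
\sup_{B>0}\,\big|R_n^*(B)-\cR(B)\big|\to0 .
\]
\end{theorem}

The condition $n\ll p^2$ says that the number of labels is small compared with the budgets at which $\cR(B)$ is nontrivial. It is used only in the lower bound.

\subsection{The cost of data-independent downsampling}

Let $S\in\R^{m\times n}$ be a known sketching matrix of rank $m$, independent of $(X,\beta,\varepsilon)$. Suppose that we encode $SX$ and give the estimator $SY$. Multiplication by $(SS^\top)^{-1/2}$ turns $(SX,SY)$ into $m$ observations from model \eqref{eq:model}, independent of $S$. The best possible risk is therefore $R_m^*(B)$, whatever the law of $S$.

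\begin{theorem}\label{thm:price}
Under Assumptions~\ref{as:model} and~\ref{as:cov}, let $B/p^2\to\theta\in(0,\infty)$ and $p/m\to\phi\in(0,\infty)$. There are constants $K_1,K_2>0$, depending only on $(\theta,\alpha,\sigma,C_0,C_1)$, such that
\[
K_1\min\{1,\phi\}-o(1)\ \le\ R_m^*(B)-\cR(B)\ \le\ K_2\min\{1,\phi\}+o(1).
\]
\end{theorem}

Thus a data-independent sketch of proportional size always loses a nonvanishing amount relative to Theorem~\ref{thm:main}. This is so even when the budget allows only a small fraction of a bit for each entry of $SX$.

\section{A greedy procedure}\label{sec:greedy}

We now show that downsampling becomes optimal once the rows are chosen by looking at the features. The procedure has a block size $k\ge2$ and a truncation level $M\ge1$. Let $\mu$ be the expected maximum of $k$ independent standard normal variables.

\paragraph{Allocation of the budget.}
Take a minimizer $(\lambda_j)$ of \eqref{eq:R} for the budget $B\mu^2/(2\log k)$. Replace $\lambda_j$ by $0$ if $\lambda_j<p/M$, and by $Mp$ if $\lambda_j>Mp$. When $\lambda_j=0$, set $\hat b_j=0$. The remaining steps are carried out separately for each $j$ with $\lambda:=\lambda_j>0$.

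\paragraph{Choice of the weights.}
For $t\in[0,1]$, let
\begin{equation}\label{eq:P}
P(t)=\lambda\Gamma\{I_p+(1-t)\lambda\Gamma\}^{-1},\quad
\rho(t)=\{\sigma^2\lambda+\tr P(t)\}^{1/2},\quad
\kappa=\frac{\lambda\gamma_j}{1+\lambda\gamma_j},\quad h=\frac{\kappa^2}{\rho(0)^2}.
\end{equation}
Starting from $t_0=0$, put $\Delta_\ell=\mu^2/\rho(t_{\ell-1})^2$ and $t_\ell=t_{\ell-1}+\Delta_\ell$. Let $N$ be the last index with $t_N\le1$. The weights are $w_\ell=(h\Delta_\ell)^{1/2}$ for $\ell\le N$. None of these quantities depends on the data.

\paragraph{Selection of the rows.}
Start from the coordinate vector $v_0=e_j$. For $\ell=1,\dots,N$, set
\begin{equation}\label{eq:greedy}
i_\ell=\operatorname*{arg\,max}_{(\ell-1)k<i\le\ell k}\ z_i^\top P(t_{\ell-1})v_{\ell-1},\qquad v_\ell=v_{\ell-1}-w_\ell z_{i_\ell}.
\end{equation}
Store the position of each $i_\ell$ within its block. When the labels arrive, return
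\[
\hat b_j=\sum_{\ell=1}^Nw_\ell\,y_{i_\ell}.
\]

The selection steers a weighted sum of rows toward $e_j$, so that the same weighted sum of labels is close to $b_j$. Different coordinates search the same blocks and generally select different rows.

\begin{theorem}\label{thm:greedy}
Under Assumptions~\ref{as:model} and~\ref{as:cov}, fix $M\ge1$ and let $k\to\infty$ with $k\le\min\{n/p,\,p\}$. For all large $p$ and all $B>0$, the procedure is a linear scheme with budget $B$. Given the data-independent quantities above, it uses $O(np^2)$ arithmetic operations. Its risk is at most
\[
\cR(B)+C/M+o(1),
\]
uniformly in $B$. If $M\to\infty$ slowly enough, its risk is therefore at most $\cR(B)+o(1)$.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Deterministic $\beta$ case}

\begin{theorem}\label{thm:ball}
In the setting of Theorem~\ref{thm:iso}, let $\beta$ be deterministic instead of Gaussian. Then
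\[
\inf\ \sup_{\|\beta\|\le\alpha}\E\|\hat\beta-\beta\|^2\to R_\theta,
\]
where the infimum is over all schemes with budget $B$.
\end{theorem}

\subsection{Fixed designs}

For $n\ge p$ and $\zeta\in(0,1]$, let $\mathcal Z_\zeta$ be the set of whitened designs $Z\in\R^{n\times p}$ whose Gram matrix $\hat\Sigma=Z^\top Z/n$ satisfies
\[
\hat\Sigma\succeq I_p/4,\qquad\tr\hat\Sigma\le(1+\zeta)p,\qquad\max_j(\hat\Sigma^{-1})_{jj}\le1+\zeta .
\]
The risk at a fixed design is $\E\|\hat b-b\|^2$, averaged over $(b,\varepsilon,\omega)$. The next result shows that Gaussian designs are asymptotically the hardest ones in this class.

\begin{theorem}\label{thm:fixed}
Keep the assumptions on $\beta$, $\varepsilon$ and $\Sigma$, and let $B/p^2\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] There is a linear scheme with budget $B$ whose risk is at most $\tau$ at every design, and at most $\cR(B)+K(\zeta+p/n)+o(1)$ uniformly over $\mathcal Z_\zeta$. Here $K$ depends only on $(\theta,\alpha,\sigma,C_0,C_1)$.
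\item[(ii)] Suppose also that $n/p^2\to0$ and $2p/n+2p^{-1/3}\le\zeta\to0$. Then the minimax risk over $\mathcal Z_\zeta$, among all schemes with budget $B$, is $\cR(B)+o(1)$.
\end{enumerate}
\end{theorem}

\section{Conclusions and discussions}\label{sec:con}

In the Gaussian model with $p\ll n\ll p^2$, formula \eqref{eq:R} gives the exact asymptotic trade-off between the storage spent on the features and the prediction risk. It separates two kinds of downsampling. Greedy selection of rows, done separately for each coefficient, is asymptotically as good as any encoding. A data-independent sketch of proportional size is strictly worse.

Several questions remain. When $n/p$ has a finite limit, Theorem~\ref{thm:price} gives the order of the correction to $\cR(B)$ but not its value. Our lower bound does not cover $n\gtrsim p^2$, and our schemes need to know $\Sigma$. Finally, our error bound for the greedy procedure decays only logarithmically in the block size, so we make no claim about its accuracy at moderate sample sizes.

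\begin{thebibliography}{99}\small

\bibitem[Chen et~al.(2023)]{chen2023}
X.~Chen, Y.~Zeng, S.~Yang and Q.~Sun. Sketched ridgeless linear regression: The role of downsampling. \emph{ICML}, 2023. arXiv:2302.01088.

\bibitem[Clarkson and Woodruff(2009)]{clarkson2009}
K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[Dobriban and Liu(2019)]{dobriban2019}
E.~Dobriban and S.~Liu. Asymptotics for sketching in least squares regression. \emph{NeurIPS}, 2019.

\bibitem[Dobriban and Wager(2018)]{dobriban2018}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Ann. Statist.}, 46, 2018.

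\bibitem[Epperly and Webber(2026)]{epperly2026}
E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

\bibitem[Hadar et~al.(2019)]{hlps2019}
U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.

\bibitem[Hadar and Shayevitz(2019)]{hadar2019}
U.~Hadar and O.~Shayevitz. Distributed estimation of Gaussian correlations. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem[Ledoux et~al.(2015)]{ledoux2015}
M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25, 2015.

\bibitem[Lehec(2013)]{lehec2013}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.

\bibitem[Montanari(2008)]{montanari2008}
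A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

\bibitem[Ngampruetikorn and Schwab(2022)]{ngampruetikorn2022}
V.~Ngampruetikorn and D.~J. Schwab. Information bottleneck theory of high-dimensional regression: Relevancy, efficiency and optimality. arXiv:2208.03848, 2022.

\bibitem[Ordentlich and Polyanskiy(2024)]{ordentlich2024}
O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem[Saha et~al.(2022)]{saha2022}
R.~Saha, M.~Pilanci and A.~J. Goldsmith. Minimax optimal quantization of linear models: Information-theoretic limits and efficient algorithms. arXiv:2202.11277, 2022.

\bibitem[Sridhar et~al.(2020)]{sridhar2020}
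S.~Sridhar, M.~Pilanci and A.~\"Ozg\"ur. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. arXiv:2006.08160, 2020.

\bibitem[Venkataramanan et~al.(2014)]{venkataramanan2014}
R.~Venkataramanan, T.~Sarkar and S.~Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem[Zhang and Berger(1988)]{zhang1988}
Z.~Zhang and T.~Berger. Estimation via compressed information. \emph{IEEE Trans. Inform. Theory}, 34, 1988.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\paragraph{Overview}
Appendices~\ref{app:iso}--\ref{app:ext} prove the results of Sections~\ref{sec:iso}--\ref{sec:ext}, in that order. The two constructions, Theorems~\ref{thm:greedy} and~\ref{thm:fixed}(i), use no earlier result except Lemma~\ref{lem:R}. We write $\|\cdot\|_2$ for the spectral norm and $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$. We use four standard facts, in which $Z$ is an $n\times p$ standard Gaussian matrix.
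\begin{enumerate}
\item[(F1)] For $u\ge0$, the event $\|Z\|_2>\sqrt n+\sqrt p+u$ has probability at most $e^{-u^2/2}$. If $n\ge p$, the same bound holds for the event that the least singular value is below $\sqrt n-\sqrt p-u$ \citep{davidson2001}.
\item[(F2)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
\item[(F3)] The expected maximum $\mu$ satisfies $\mu^2\le2\log k$, and $\mu^2/(2\log k)\to1$ as $k\to\infty$.
\item[(F4)] If $n\ge p$, then $1/\{(Z^\top Z)^{-1}\}_{jj}$ has the $\chi^2_{n-p+1}$ distribution.
\end{enumerate}

\section{Proof for isotropic features}\label{app:iso}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Here every $\gamma_j$ equals $\gamma=\alpha^2/p$. In terms of $g_j=\gamma/(1+\lambda_j\gamma)\in(0,\gamma]$,
\[
c(\lambda_j)=\frac12\Big\{\sigma^2\Big(\frac1{g_j}-\frac1\gamma\Big)+p\log\frac\gamma{g_j}\Big\}.
\]
This is convex and decreasing in $g_j$. By Jensen's inequality, the minimum in \eqref{eq:R} is attained with all $g_j$ equal and the constraint active. Setting $g_j=\cR(B)/p$ shows that $\cR(B)=R_{B/p^2}$. The right side of \eqref{eq:iso} is a continuous decreasing bijection from $(0,\alpha^2)$ to $(0,\infty)$, so $R_\theta$ is well defined and continuous in $\theta$. Theorem~\ref{thm:main} completes the proof.
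\end{proof}

\section{Proofs for correlated features}

\subsection{Properties of the limiting risk}

For $t>0$, define
\[
\Psi(t)=\sum_{j=1}^p\min_{\lambda\ge0}\Big\{\frac{\gamma_j}{1+\lambda\gamma_j}+t\,c(\lambda)\Big\}\in[0,\tau].
\]
We will often use $c(0)=0$ and
\begin{equation}\label{eq:cprime}
\sigma^2/2\le c'(\lambda)\le(\sigma^2+\tau)/2 .
\end{equation}
Problem \eqref{eq:R} need not be convex. Its duality gap is nevertheless negligible, by an argument of Shapley--Folkman type.

\begin{lemma}\label{lem:R}
Let $B>0$ and $\epsilon\in[0,1)$. Then
\begin{enumerate}
\item[(a)] $\cR(B)-\gamma_1\le\sup_{t>0}\{\Psi(t)-tB\}\le\cR(B)$;
\item[(b)] $\cR((1-\epsilon)B)\le\cR(B)+\epsilon\tau+\gamma_1$;
\item[(c)] $\displaystyle\cR((1-\epsilon)B)\ge\cR(B)+\frac{2\epsilon B\,\cR(B)^2}{(\sigma^2+\tau)p^2}$ \ and \ $\displaystyle\cR(B)\ge\Big(\frac1{\alpha^2C_0}+\frac{2B}{\sigma^2p^2}\Big)^{-1}$.
\end{enumerate}
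\end{lemma}

\begin{proof}
For $\boldsymbol\lambda=(\lambda_j)$, write $f(\boldsymbol\lambda)$ for the objective in \eqref{eq:R} and $c(\boldsymbol\lambda)=\sum_jc(\lambda_j)$.

(a) The upper bound is weak duality. For the lower bound, let $\mathcal M(t)$ be the set of minimizers of $f+tc$, which is a product of $p$ compact sets. By \eqref{eq:cprime}, these sets are bounded locally uniformly in $t>0$, and $\mathcal M(t)=\{0\}$ for large $t$. As $t\to0$, the least cost on $\mathcal M(t)$ tends to infinity. Hence
\[
t_*=\inf\{t>0:\ c(\boldsymbol\lambda)\le B\text{ for some }\boldsymbol\lambda\in\mathcal M(t)\}\in(0,\infty).
\]
Limits of minimizers are minimizers. Approaching $t_*$ from each side, we find one point of $\mathcal M(t_*)$ with cost at most $B$ and one with cost at least $B$. Move from the first to the second one coordinate at a time. This gives $\boldsymbol\lambda,\boldsymbol\lambda'\in\mathcal M(t_*)$ that differ in at most one coordinate and satisfy $c(\boldsymbol\lambda)\le B\le c(\boldsymbol\lambda')$. Therefore
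\[
\cR(B)\le f(\boldsymbol\lambda)\le f(\boldsymbol\lambda')+\gamma_1\le\Psi(t_*)-t_*B+\gamma_1 .
\]

(b) We have $\Psi(t)-t(1-\epsilon)B=(1-\epsilon)\{\Psi(t)-tB\}+\epsilon\Psi(t)\le\cR(B)+\epsilon\tau$. Now apply (a).

(c) Let $\boldsymbol\lambda$ be optimal for $(1-\epsilon)B$, and add $a=2\epsilon B/\{(\sigma^2+\tau)p\}$ to each coordinate. By \eqref{eq:cprime}, the new point is feasible for $B$. Let $g_j=\gamma_j/\{1+(\lambda_j+a)\gamma_j\}$. The objective has decreased by at least $a\sum_jg_j^2\ge a(\sum_jg_j)^2/p\ge a\cR(B)^2/p$, which is the first claim. The second follows from the Cauchy--Schwarz bound $f(\boldsymbol\lambda)\ge p^2/\sum_j(\gamma_j^{-1}+\lambda_j)$, since $\sum_j\lambda_j\le2B/\sigma^2$ at every feasible point.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}

\paragraph{The best linear estimator}
Put
\[
W_r=\E[Z\mid\cF_r],\qquad H_r=\E[Z\Gamma Z^\top\mid\cF_r]+\sigma^2I_n,\qquad A_r=\Gamma W_r^\top H_r^{-1}.
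\]
Completing the square shows that every $\cF_r$-measurable $A$ satisfies
\begin{equation}\label{eq:square}
\E[d(Z,A)\mid\cF_r]=\E[d(Z,A_r)\mid\cF_r]+\tr\{(A-A_r)H_r(A-A_r)^\top\}.
\end{equation}
Thus $L_r=\E\,d(Z,A_r)$. Taking $A=0$ gives $\sigma^2\|A_r\|_F^2\le\tau$. Let $\Xi=A_{r+1}-A_r$. Applying \eqref{eq:square} at level $r+1$ with $A=A_r$, we get
\begin{equation}\label{eq:incr}
L_r-L_{r+1}=\E\tr(\Xi H_{r+1}\Xi^\top),\qquad\|\Xi\|_F^2\le4\tau/\sigma^2 .
\end{equation}

\paragraph{The gain from nonlinearity}
The vectors $b$ and $b^{(r+1)}$ have the same law, and each is independent of $(Z,\cF_r,\varepsilon)$. We may therefore take $b^{(r+1)}=b$, so that $Zb$ is $\cF_{r+1}$-measurable. Let $e=b-A_rY$. Then $\E\|e\|^2=L_r$. Both $\hat b$ and $A_rY$ are measurable with respect to $(\cF_r,Y)$, so
\begin{equation}\label{eq:gap}
\E\|\hat b-b\|^2\ge L_r-\big\|\E[e\mid\cF_r,Y]\big\|_{L^2}^2 .
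\end{equation}

We bound the last norm by duality. Let $\psi(y)$ be a finite sum of terms $\mathbf 1_Gf(y)$, with $G\in\cF_r$ and $f\in C_c^\infty(\R^n;\R^p)$. The variables $\psi(Y)$ are dense among square-integrable $(\cF_r,Y)$-measurable vectors. Given $(Z,\cF_r)$, the pair $(Y,e)$ is centered Gaussian with cross-covariance
\[
V=\E[Ye^\top\mid Z,\cF_r]=Z\Gamma-(Z\Gamma Z^\top+\sigma^2I_n)A_r^\top .
\]
Gaussian integration by parts gives $\E\,e^\top\psi(Y)=\E\tr\{\nabla\psi(Y)V\}$, where $\nabla\psi$ is the $p\times n$ Jacobian.

Next average over $\varepsilon$, which is independent of $(Z,\cF_{r+1})$. This replaces $\nabla\psi(Y)$ by
\[
J=\E_\varepsilon\nabla\psi(Zb+\varepsilon)=\sigma^{-2}\,\E_\varepsilon\{\psi(Zb+\varepsilon)\varepsilon^\top\}.
\]
The key point is that $J$ is $\cF_{r+1}$-measurable. Bessel's inequality for the orthonormal variables $\varepsilon_i/\sigma$ also gives $\sigma^2\E\|J\|_F^2\le\|\psi(Y)\|_{L^2}^2$. Moreover,
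\[
\E[V\mid\cF_{r+1}]=W_{r+1}\Gamma-H_{r+1}A_r^\top=H_{r+1}\Xi^\top .
\]
It follows that
\[
\E\,e^\top\psi(Y)=\E\tr(JH_{r+1}\Xi^\top)\le\sigma^{-1}\|\psi(Y)\|_{L^2}\big(\E\|H_{r+1}\Xi^\top\|_F^2\big)^{1/2}.
\]
By density,
\begin{equation}\label{eq:stein}
\big\|\E[e\mid\cF_r,Y]\big\|_{L^2}^2\le\sigma^{-2}\,\E\|H_{r+1}\Xi^\top\|_F^2 .
\end{equation}

\paragraph{Comparison with the increment}
Let $\xi=(\|Z\|_2-\sqrt n-\sqrt p)_+$. Then $\|H_{r+1}\|_2\le h_0+\chi$, where
\[
h_0=\sigma^2+4\gamma_1(n+p)\le C(1+n/p),\qquad\chi=2\gamma_1\E[\xi^2\mid\cF_{r+1}].
\]
By (F1) and Jensen's inequality, $\E\chi^2\le C/p^2$. Also,
\[
\|H_{r+1}\Xi^\top\|_F^2\le(h_0+\chi)\tr(\Xi H_{r+1}\Xi^\top)\le h_0\tr(\Xi H_{r+1}\Xi^\top)+\chi(h_0+\chi)\|\Xi\|_F^2 .
\]
By \eqref{eq:incr}, the expectation is at most $Ch_0(L_r-L_{r+1}+1/p)$. Combining this with \eqref{eq:gap} and \eqref{eq:stein} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

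Let $\nu=\sigma^2/(\sigma^2+\tau)$, so that $x=\nu^2B/(np)$, and put $B_x=B(1+x)/(1+2x)$. For a positive semidefinite $p\times p$ matrix $G$, define $d_G$, $c_G$ and $\Psi_G$ as $d$, $c$ and $\Psi$, with $G$ and its eigenvalues $g_1\ge\dots\ge g_p$ in place of $\Gamma$ and the $\gamma_j$. We first treat linear schemes.

\begin{lemma}\label{lem:book}
Suppose $\tr G\le\tau$. Let $\mathcal A$ be a deterministic set of at most $e^B$ matrices in $\R^{p\times n}$, and let $Z$ be standard Gaussian. Then, for every $t>0$,
\[
\E\min_{A\in\mathcal A}d_G(Z,A)\ge\Psi_G(t)-tB_x .
\]
\end{lemma}

\begin{proof}
Fix $s>0$ and $\eta\ge0$. The variable $\min_Ad_G(Z,A)+s\eta(\|Z\|_F^2-np)/2$ has the same mean as $\min_Ad_G(Z,A)$. By Jensen's inequality and a rescaling of the Gaussian density,
\begin{align}
\exp\Big\{-\frac1s\E\min_Ad_G(Z,A)\Big\}
&\le\sum_{A\in\mathcal A}\E\exp\Big\{-\frac{d_G(Z,A)}s-\frac\eta2(\|Z\|_F^2-np)\Big\}\notag\\
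&=e^{np\{\eta-\log(1+\eta)\}/2}\sum_{A\in\mathcal A}\mathcal I(A),\label{eq:jensen}
\end{align}
where $\mathcal I(A)=\E\exp\{-d_G(Z/\sqrt{1+\eta},A)/s\}$.

Put $\tilde A=A/\sqrt{1+\eta}$ and $\Lambda=2\tilde A\tilde A^\top/s$. Let $o_1,\dots,o_p$ be orthonormal eigenvectors of $G$. Then
\[
d_G(Z/\sqrt{1+\eta},A)=\sum_lg_l\|\tilde AZo_l-o_l\|^2+\frac s2\sigma^2(1+\eta)\tr\Lambda ,
\]
and the vectors $\tilde AZo_l$ are independent $\cN(0,s\Lambda/2)$. For $v\sim\cN(0,H)$ and $a\ge0$,
\[
\E e^{-a\|v-o\|^2}=\det(I+2aH)^{-1/2}\exp\{-a\,o^\top(I+2aH)^{-1}o\}.
\]
Let $(\lambda_i,q_i)$ be orthonormal eigenpairs of $\Lambda$. The matrix $\pi_{il}=(q_i^\top o_l)^2$ is doubly stochastic, so
\begin{align*}
-s\log\mathcal I(A)
&=\sum_lg_l\,o_l^\top(I+g_l\Lambda)^{-1}o_l+\frac s2\Big\{\sum_l\log\det(I+g_l\Lambda)+\sigma^2(1+\eta)\tr\Lambda\Big\}\\
&=\sum_{i,l}\pi_{il}\Big[\frac{g_l}{1+\lambda_ig_l}+s\Big\{c_G(\lambda_i)+\frac{\eta\sigma^2\lambda_i}2\Big\}\Big]\ \ge\ \Psi_G\big(s(1+\nu\eta)\big).
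\end{align*}
The last step uses $\sigma^2\lambda/2\ge\nu c_G(\lambda)$, which holds because $\tr G\le\tau$. Since $\eta-\log(1+\eta)\le\eta^2/2$, inequality \eqref{eq:jensen} yields
\[
\E\min_Ad_G(Z,A)\ge\Psi_G\big(s(1+\nu\eta)\big)-s\big(B+np\eta^2/4\big).
\]
Choose $\eta=2\nu B/(np)$, so that $\nu\eta=2x$ and $np\eta^2/4=xB$. Then take $s=t/(1+2x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\cR\le\tau\le C$, we may assume $\sqrt{n+p}\le p$. Fix a scheme and let $r_0=\lceil\sqrt{n+p}\,\rceil\le p$. Some $r<r_0$ satisfies $L_r-L_{r+1}\le\tau/r_0$. For this $r$, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:low1}
\E\|\hat b-b\|^2\ge L_r-C\sqrt{n+p}/p .
\end{equation}

We now remove the revealed directions. Let $U=(b^{(1)},\dots,b^{(r)})$, which has rank $r$ almost surely. Let $\Pi$ be the orthogonal projection onto its range, and set
\[
G=\Gamma-\Gamma U(U^\top\Gamma U)^{-1}U^\top\Gamma ,
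\]
with $\Pi=0$ and $G=\Gamma$ if $r=0$. Then $0\preceq G\preceq\Gamma$ and $\Pi G=0$. As $\Gamma-G$ has rank $r$, we also have $\tr(\Gamma-G)\le r\gamma_1$.

Let $\mathcal G=\sigma(\omega,U,ZU)$. With an independent copy $\tilde Z$ of $Z$, put $Z'=Z(I-\Pi)+\tilde Z\Pi$. Given $\mathcal G$, the matrix $Z'$ is standard Gaussian. The matrix $A_r$ is a function of $T$ and $(\omega,U,ZU)$, so it lies in a $\mathcal G$-measurable set $\mathcal A$ of at most $e^B$ matrices. Hence
\[
d(Z,A_r)\ge d_G(Z,A_r)=d_G(Z',A_r)\ge\min_{A\in\mathcal A}d_G(Z',A).
\]
Lemma~\ref{lem:book}, applied conditionally on $\mathcal G$, gives
\begin{equation}\label{eq:low2}
L_r\ge\E\,\Psi_G(t)-tB_x\qquad\text{for all }t>0 .
\end{equation}

It remains to compare $\Psi_G$ with $\Psi$. We have $g_l\le\gamma_l$ and $\sum_l(\gamma_l-g_l)\le r\gamma_1$. Therefore
\[
\frac{g_l}{1+\lambda g_l}\ge\frac{\gamma_l}{1+\lambda\gamma_l}-(\gamma_l-g_l),\qquad
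c_G(\lambda)\ge c(\lambda)-\frac{r\gamma_1\lambda}2\ge\Big(1-\frac{r\gamma_1}{\sigma^2}\Big)c(\lambda).
\]
It follows that
\[
\Psi_G(t)\ge(1-r\gamma_1/\sigma^2)\Psi(t)-r\gamma_1\ge\Psi(t)-Cr/p,
\]
where the first inequality is trivial if $r\gamma_1>\sigma^2$. Insert this into \eqref{eq:low2} and take the supremum over $t$. Lemma~\ref{lem:R}(a) gives $L_r\ge\cR(B_x)-C(r+1)/p$. Together with \eqref{eq:low1}, this proves the theorem.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:price}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:greedy} with $k=\lfloor n/p\rfloor$, let $p\to\infty$, and then let $M\to\infty$.
\end{proof}

For the next proof, note that a standard Gaussian $Z$ with $n\ge16p$ satisfies
\begin{equation}\label{eq:typical}
\mathbb P(Z\in\mathcal Z_\zeta)\to1\qquad\text{whenever }\zeta\ge2p/n+2p^{-1/3}.
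\end{equation}
Indeed, the first condition defining $\mathcal Z_\zeta$ follows from (F1), and the second from Chebyshev's inequality. By (F4), the chi-square tail bound and a union bound, the diagonal entries of $\hat\Sigma^{-1}$ are all at most $(1+p^{-1/3})n/(n-p+1)\le1+\zeta$ with probability tending to one.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Apply Theorem~\ref{thm:lower} with $m$ in place of $n$. It gives $R_m^*(B)\ge\cR((1-\epsilon)B)-o(1)$, where $\epsilon=x/(1+2x)$ and $x=\nu^2\theta\phi+o(1)$. Since $\nu$ is bounded away from zero, $\epsilon$ is eventually at least a constant multiple of $\min\{1,\phi\}$. Lemma~\ref{lem:R}(c) now gives the lower bound.

If $\phi\ge1/16$, the upper bound follows from $R_m^*(B)\le\tau$. Otherwise, apply Theorem~\ref{thm:fixed}(i) and \eqref{eq:typical} with $m$ rows and $\zeta=2p/m+2p^{-1/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

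For $\lambda>0$, let $\kappa$ and $h$ be as in \eqref{eq:P}, and put $D=(I_p+\lambda\Gamma)^{-1}$. Since $P(0)=\lambda\Gamma D=I_p-D$, we have $h\{\sigma^2+\tr(\Gamma D)\}=\kappa^2/\lambda$. This gives
\begin{equation}\label{eq:id}
\begin{gathered}
\gamma_j(1-\kappa)^2+h\{\sigma^2+\tr(\Gamma D)\}=\frac{\gamma_j}{1+\lambda\gamma_j},\\
\frac{\kappa^2}h+\tr D=\sigma^2\lambda+p,\qquad
\sigma^2h\le\min\{\gamma_j,1/\lambda\}.
\end{gathered}
\end{equation}

\paragraph{Storage and running time}
The function $\rho$ is increasing, so
\[
N\mu^2=\sum_{\ell\le N}\Delta_\ell\,\rho(t_{\ell-1})^2\le\int_0^1\rho(t)^2\,dt=2c(\lambda).
\]
Each stored position costs $\log k$ nats. The total is at most $(2\log k/\mu^2)\sum_jc(\lambda_j)\le B$, because truncation only lowers the $\lambda_j$. By \eqref{eq:cprime}, we also have $N\le(\sigma^2+\tau)Mp/\mu^2=o(p)$. Hence $Nk\le n$ for large $p$, and the blocks in \eqref{eq:greedy} exist. Since $P(t)$ is diagonal, each coordinate takes $O(Nkp)=O(np)$ operations. Whitening takes $O(np^2)$.

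\paragraph{Reduction to one coordinate}
By (F3) and Lemma~\ref{lem:R}(b), the objective before truncation is at most $\cR(B)+o(1)$, uniformly in $B$. Truncation raises its $j$-th term by at most $\max\{\gamma_j^2p/M,\,1/(Mp)\}\le C/(Mp)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E(\hat b_j-b_j)^2\le\frac{\gamma_j}{1+\lambda\gamma_j}+o(1/p),
\end{equation}
uniformly in $j$ and $\lambda\in[p/M,Mp]$. From now on, implicit constants may depend on $M$. The selected indices are distinct, and $\hat b_j-b_j=-v_N^\top b+\sum_\ell w_\ell\varepsilon_{i_\ell}$. With $r_\ell=v_\ell/\sqrt h$, we obtain
\begin{equation}\label{eq:riskj}
\E(\hat b_j-b_j)^2\le h\,\|\Gamma^{1/2}r_N\|_{L^2}^2+\sigma^2h .
\end{equation}

Write $P_\ell=P(t_\ell)$ and $\rho_\ell=\rho(t_\ell)$. Both $P(t)$ and $P(t)^{-1}=(\lambda\Gamma)^{-1}+(1-t)I_p$ have spectral norm $O(1)$, and $P'=P^2$. All the $\Delta_\ell$, and also $1-t_N$, are at most
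\[
\bar\Delta:=\mu^2/\rho_0^2=O(\mu^2/p)=o(1).
\]

\paragraph{The law of a selected row}
Let $u_\ell=P_\ell r_\ell$, which is almost surely nonzero, and $\hat u_\ell=u_\ell/\|u_\ell\|$. The selection in block $\ell$ depends only on the components of its rows along $\hat u_{\ell-1}$. Given the past, the selected component $\xi_\ell^*$ is a maximum of $k$ standard normal variables. The orthogonal part of the selected row is an independent standard Gaussian vector on $\hat u_{\ell-1}^\perp$.

Let $g_\ell$ be the selected row with $\xi_\ell^*$ replaced by a fresh standard normal variable $\xi_\ell$. The $g_\ell$ are then independent $\cN(0,I_p)$ vectors, and
\[
z_{i_\ell}=g_\ell+(\mu+\delta_\ell)\hat u_{\ell-1},\qquad\delta_\ell=\xi_\ell^*-\mu-\xi_\ell .
\]
By (F2), $\E\delta_\ell^2\le2$. Since $\sqrt{\Delta_\ell}\,\mu=\Delta_\ell\rho_{\ell-1}$, the update \eqref{eq:greedy} becomes
\begin{equation}\label{eq:true}
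r_\ell=r_{\ell-1}-\Delta_\ell\,\rho_{\ell-1}\hat u_{\ell-1}-\sqrt{\Delta_\ell}\,g_\ell-\sqrt{\Delta_\ell}\,\delta_\ell\hat u_{\ell-1}.
\end{equation}

\paragraph{A Gaussian comparison process}
Define $r_0^\circ=r_0$ and
\begin{equation}\label{eq:ideal}
r_\ell^\circ=r_{\ell-1}^\circ-\Delta_\ell\,u_{\ell-1}^\circ-\sqrt{\Delta_\ell}\,g_\ell,\qquad u_\ell^\circ=P_\ell r_\ell^\circ .
\end{equation}
From $P_\ell^{-1}=P_{\ell-1}^{-1}-\Delta_\ell I_p$ we get $P_\ell(I_p-\Delta_\ell P_{\ell-1})=P_{\ell-1}$. Therefore $u_\ell^\circ=u_{\ell-1}^\circ-\sqrt{\Delta_\ell}\,P_\ell g_\ell$. So $u_\ell^\circ$ is Gaussian, with mean $P_0e_j/\sqrt h=\rho_0e_j$ and covariance
\begin{equation}\label{eq:cov}
\sum_{i\le\ell}\Delta_iP_i^2=\int_0^{t_\ell}P(t)^2\,dt+O(\bar\Delta)=P_\ell-P_0+O(\bar\Delta),
\end{equation}
where the error is in spectral norm. Taking traces gives $\E\|u_\ell^\circ\|^2=\rho_\ell^2+O(\mu^2)$. By (F2), the variance of $\|u_\ell^\circ\|$ is $O(1)$. Consequently,
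\begin{equation}\label{eq:norm}
\big\|\,\|u_\ell^\circ\|-\rho_\ell\,\big\|_{L^2}=O(\mu).
\end{equation}

Since $P_N=\lambda\Gamma+O(\bar\Delta)$, the vector $r_N^\circ=P_N^{-1}u_N^\circ$ has mean $\{1+O(\bar\Delta)\}(1-\kappa)e_j/\sqrt h$. By \eqref{eq:cov}, its covariance is $(\lambda\Gamma)^{-2}(\lambda\Gamma-P_0)+O(\bar\Delta)=D+O(\bar\Delta)$. Both $h$ and $\gamma_j$ are $O(1/p)$, so
\begin{equation}\label{eq:idealrisk}
h\,\|\Gamma^{1/2}r_N^\circ\|_{L^2}^2=\gamma_j(1-\kappa)^2+h\tr(\Gamma D)+o(1/p).
\end{equation}

\paragraph{Distance between the two processes}
For vectors $u\ne0$ and $u^\circ$ and a number $\rho\ge0$,
\[
\Big\|\rho\frac u{\|u\|}-u^\circ\Big\|\le\big|\rho-\|u\|\big|+\|u-u^\circ\|\le\big|\rho-\|u^\circ\|\big|+2\|u-u^\circ\| .
\]
Let $\epsilon_\ell=\|r_\ell-r_\ell^\circ\|_{L^2}$. Subtract \eqref{eq:ideal} from \eqref{eq:true}, and apply this inequality and \eqref{eq:norm}. We obtain
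\[
\epsilon_\ell\le\{1+O(\Delta_\ell)\}\epsilon_{\ell-1}+O(\mu\Delta_\ell)+\sqrt{2\Delta_\ell}.
\]
Now $\epsilon_0=0$, $\sum_\ell\Delta_\ell\le1$ and $\sum_\ell\sqrt{\Delta_\ell}\le\sqrt N$. Iterating gives
\[
\epsilon_N=O(\mu+\sqrt N)=O(\mu+\sqrt p/\mu)=o(\sqrt p),
\]
because $\mu\to\infty$ and $\mu^2\le2\log p$. Thus $h\|\Gamma^{1/2}(r_N-r_N^\circ)\|_{L^2}^2\le h\gamma_1\epsilon_N^2=o(1/p)$. The right side of \eqref{eq:idealrisk} is $O(1/p)$, so by the triangle inequality \eqref{eq:idealrisk} also holds with $r_N$ in place of $r_N^\circ$. Substituting into \eqref{eq:riskj} and using \eqref{eq:id} proves \eqref{eq:goal}.\qed

\section{Proofs for the extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:ball}}

For the upper bound, include a Haar orthogonal matrix $O$ in the seed and write $Y=(XO)(O^\top\beta)+\varepsilon$. The matrix $XO$ is standard Gaussian and independent of $O$. The vector $O^\top\beta$ has second moment $\|\beta\|^2I_p/p\preceq\Gamma$. Apply the greedy scheme to $XO$ and rotate its output back by $O$. As the scheme is linear, its risk is at most $\E\,d(XO,A)\le R_\theta+o(1)$ for every $\beta$ in the ball.

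For the lower bound, we may assume $\|\hat\beta\|\le\alpha$, since projection onto the ball does not increase the loss there. Fix $\alpha'<\alpha$ and draw $\beta\sim\cN(0,\alpha'^2I_p/p)$. The average risk exceeds the worst risk over the ball by at most $\E[(\alpha+\|\beta\|)^2\mathbf 1\{\|\beta\|>\alpha\}]=o(1)$. Apply Theorem~\ref{thm:iso} with $\alpha'$, and let $\alpha'\uparrow\alpha$ in \eqref{eq:iso}.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Part (i)}
We use Shannon's random coding argument. Let $\delta=p^{-1/3}$ and $\epsilon=\zeta+(\zeta+2\delta)p^2/B$. If $\epsilon\ge1$, the estimator $\hat b=0$ satisfies the claim. Otherwise, let $(\lambda_j)$ be optimal for the budget $(1-\epsilon)B$. For $\lambda_j>0$, write $\kappa_j,h_j,D_j$ for the quantities in \eqref{eq:id}.

Let $\mathsf P$ be the law of a $p\times n$ matrix with independent rows $a_j\sim\cN(0,h_jI_n/n)$, where $a_j=0$ if $\lambda_j=0$. The seed is a list of $\lfloor e^B\rfloor-1$ independent draws from $\mathsf P$, together with the zero matrix. The message is the index of the listed matrix that minimizes $d(Z,\cdot)$. The risk is therefore at most $d(Z,0)=\tau$ at every design.

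Fix $Z\in\mathcal Z_\zeta$. Under $\mathsf P$, the vector $q_j=Z^\top a_j$ is $\cN(0,h_j\hat\Sigma)$. It is independent of the component $a_j^\perp$ of $a_j$ orthogonal to the columns of $Z$. Define $\mathsf Q$ by changing the law of $q_j$ to $\cN(\kappa_je_j,h_jD_j)$ for each nonzero row, leaving everything else unchanged.

We first bound the risk under $\mathsf Q$. We have $\|a_j\|^2=q_j^\top\hat\Sigma^{-1}q_j/n+\|a_j^\perp\|^2$, and $D_j$ is diagonal. So \eqref{eq:id} gives $\E_{\mathsf Q}\|a_j\|^2\le h_j+2h_j(\sigma^2\lambda_j+p)/n$. Summing over $j$ and using \eqref{eq:id} again,
\begin{equation}\label{eq:Qd}
\E_{\mathsf Q}\,d(Z,A)\le\bar d:=\cR((1-\epsilon)B)+2(\sigma^2+\tau)p/n .
\end{equation}

Next let $\mathcal L=\log(d\mathsf Q/d\mathsf P)$. Note that $\log\det\hat\Sigma\le\tr\hat\Sigma-p\le\zeta p$. Hence a nonzero row $j$ contributes
\[
\frac12\Big\{\frac{\kappa_j^2}{h_j}(\hat\Sigma^{-1})_{jj}+\tr(\hat\Sigma^{-1}D_j)-p+\log\det\hat\Sigma-\log\det D_j\Big\}\le(1+\zeta)c(\lambda_j)+\zeta p
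\]
to $\E_{\mathsf Q}\mathcal L$. Its contribution to the variance of $\mathcal L$ under $\mathsf Q$ is
\[
\frac{\kappa_j^2}{h_j}\,e_j^\top\hat\Sigma^{-1}D_j\hat\Sigma^{-1}e_j+\frac12\big\|D_j^{1/2}\hat\Sigma^{-1}D_j^{1/2}-I_p\big\|_F^2\le16(\sigma^2\lambda_j+p)+5p .
\]
By the choice of $\epsilon$, we get $\E_{\mathsf Q}\mathcal L\le B-2\delta p^2$, and the total variance is at most $32B+21p^2$.

Chebyshev's inequality now gives $\mathsf Q(\mathcal L>B-\delta p^2)\le\delta/4$ for large $p$. Markov's inequality and \eqref{eq:Qd} give $\mathsf Q\{d(Z,A)\le(1+\delta)\bar d\}\ge\delta/2$. Changing measure,
\[
\mathsf P\{d(Z,A)\le(1+\delta)\bar d\}\ge\frac\delta4\,e^{-B+\delta p^2}.
\]
The list thus contains such a matrix except with probability at most $\exp(-\delta e^{\delta p^2}/8)=o(1)$. So the risk at $Z$ is at most $(1+\delta)\bar d+o(1)$, uniformly over $\mathcal Z_\zeta$. Lemma~\ref{lem:R}(b) completes the proof of (i).

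\paragraph{Part (ii)}
The upper bound follows from (i). For the lower bound, take any scheme with budget $B$. Add one message, sent when $Z\notin\mathcal Z_\zeta$, on which the estimator returns zero. The new scheme has budget at most $B+\log2$. By \eqref{eq:typical}, its risk for a Gaussian design is at most the worst risk of the original scheme over $\mathcal Z_\zeta$, plus $o(1)$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:R}(b), that Gaussian risk is at least $\cR(B+\log2)-o(1)=\cR(B)-o(1)$.\qed

\end{document}
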